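\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\allowdisplaybreaks[1]

\title{\bf Adaptive parameter tuning for $N$--level quantum angular momentum systems: local convergence, false equilibria, and two modifications with globally convergent estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback stabilization of a continuously measured spin relies on a good estimate of the effective measurement strength $\theta$. Enami and Ohki [arXiv:2110.00172] proposed to learn $\theta$ online and obtained local convergence under hypotheses on the entire future trajectory. We show that, for a noncentral target and a rapidly decaying feedforward input, a late start near the equilibrium already gives convergence with probability close to one. For $N\geq5$ the same is true of false equilibria, so their loop is not globally convergent. Our main result is global. It concerns an extremal target, a feedback with a dead zone, and a clipped regressor, and it assumes only a positive lower bound on $\theta$. If the feedforward input decays at a suitably slow power rate, then from all initial data the estimate converges almost surely, at a rate that we determine exactly, and the states converge in mean. For an arbitrary target and no prior bound, arbitrarily sparse calibration windows give almost sure convergence of the estimate, and of the states outside the windows.
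\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Measurement-based feedback can prepare any eigenstate of a continuously monitored angular momentum when the model is known \cite{MvH,LAM19,CSR}. In an experiment, the coupling constant $M$ and the detector efficiency $\eta$ are uncertain. The quantity $\theta=\sqrt{\eta M}$ sets the scale of the output, so an error in $\theta$ can make the controller mistake one level for another. One may either tolerate this error or try to remove it during operation.

The first approach is robust control. Liang, Amini, and Mason \cite{LAM21} proved stabilization with a mismatched filter. Their result has been extended to more general models, perturbations, and reduced filters \cite{LA,LOT,LD}. These works assume inequalities that tie the nominal strength to the true one.

The second approach is adaptive control. Enami and Ohki \cite{EO} coupled the filter to a stochastic approximation law for $\theta$. Their convergence theorem is local, and it assumes both that the states remain close to the target and that a sign condition holds along the trajectory. They left two problems open: to relax these assumptions, and to decide whether the global convergence seen in their simulations really holds. Later, Liang {\it et al.} \cite{LXDP} obtained consistent estimation with a bank of filters, in a nondemolition model without feedback. Franceschetti and Ticozzi \cite{FT} steer to an extremal level with a moving average of the output; they use known output levels and evaluate this output-based scheme numerically. We know of no earlier global convergence theorem for the adaptive loop.

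This paper addresses both problems. The obstacle to global convergence is a form of the closed-loop identification problem \cite{BV}: a wrong level and a wrong estimate can explain the output together. Our remedy follows the principle of diminishing excitation \cite{CG}. Here the excitation has to produce infinitely many quantum jumps, and this requirement gives an exact threshold for its decay.

\subsection{Contributions}

\begin{itemize}
\item For the unmodified algorithm of \cite{EO} and every noncentral target, we prove local convergence with high probability and with no hypothesis on the trajectory. The learning exponent may be any $p\in(0,1]$, and the feedforward input may be in $L^{2\gamma}$ for any $\gamma\in(1/2,1)$. The same theorem exhibits attracting false equilibria (Theorem \ref{thm:local}).

\item For an extremal target, a dead-zone feedback, and a clipped regressor, we prove global convergence for every $\theta$ above an arbitrary known positive bound. The estimate converges almost surely and the states converge in mean (Theorem \ref{thm:global}). For $N\geq5$, the decay $t^{-1/2}$ of the feedforward input is the exact threshold (Corollary \ref{cor:threshold}).

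\item For every target and every $\theta>0$, we show that arbitrarily sparse calibration windows make the algorithm of \cite{EO} converge almost surely outside the windows (Theorem \ref{thm:windows}).
\end{itemize}

\subsection{Organization}

Section \ref{sec:problem} gives the model and the earlier results. Section \ref{sec:results} describes the two modifications and states the theorems. Section \ref{sec:example} applies them to the example of \cite{EO}, and Section \ref{sec:conclusion} lists what remains open. The theorems are proved in the Appendix.

\subsection{Notation}

$\mathcal{S}(\mathbb{C}^N)$ is the set of $N\times N$ density matrices, $I$ is the identity, and $[X,Y]_-:=XY-YX$. Matrix indices start at $0$. We write $s\wedge t:=\min\{s,t\}$. For an It\^o process $G$, the coefficient of $dt$ in $dG$ is denoted by $\Lg G$. The letters $c$ and $C$ denote positive deterministic constants that do not depend on time and may change from line to line.

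%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}
\label{sec:problem}

\subsection{Measurement-based Feedback Quantum Systems}

Let $J\geq1$ be an integer, $N:=2J+1$, and $\lambda_n:=J-n$. Put $J_z:=\mathrm{diag}(\lambda_0,\dots,\lambda_{2J})$. The nonzero entries of $J_y$ are
\[
(J_y)_{n,n-1}=-(J_y)_{n-1,n}=\ii c_n,\qquad c_n:=\tfrac12\sqrt{(N-n)n},\qquad 1\leq n\leq 2J .
\]
The plant has parameters $\omega\in\mathbb{R}$, $M>0$, $\eta\in(0,1]$, and $\theta:=\sqrt{\eta M}$. Its state $\rho$ and output $y$ obey
\begin{align}
d\rho&=\ii[\omega J_z+uJ_y,\rho]_-dt-\frac M2[J_z,[J_z,\rho]_-]_-dt+\theta(J_z\rho+\rho J_z-2x\rho)\,dw,
\label{eq:plant}\\
dy&=2\theta x\,dt+dw,\qquad x:=\Tr[J_z\rho],\nonumber
\end{align}
where $w$ is a Wiener process with filtration $(\F_t)$. Let $\rho_n$ be the eigenprojection of $J_z$ for $\lambda_n$. The target is $\rho_{\bar n}$. We call it {\it extremal} if $\bar n\in\{0,2J\}$ and {\it central} if $\bar n=J$.

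The controller runs a filter with arbitrary nominal values $\hat\omega\in\mathbb{R}$, $\hat\eta\in(0,1]$ and a time-varying gain $\vartheta$:
\begin{align}
d\hat\rho=\ii[\hat\omega J_z+uJ_y,\hat\rho]_-dt-\frac{\vartheta^2}{2\hat\eta}[J_z,[J_z,\hat\rho]_-]_-dt
+\vartheta(J_z\hat\rho+\hat\rho J_z-2\hat x\hat\rho)(dy-2\vartheta\hat x\,dt),
\label{eq:filter}
\end{align}
where $\hat x:=\Tr[J_z\hat\rho]$. The populations are $\pi_n:=\Tr[\rho\rho_n]$ and $\hat\pi_n:=\Tr[\hat\rho\rho_n]$. The estimate $\hat\theta$, the gain, and the input are given by
\begin{align}
d\hat\theta&=f(t)\Big\{-\phi^2\hat\theta\,dt+\frac12\phi\,dy\Big\},\qquad f(t):=(Kt+1)^{-p},
\label{eq:tuning}\\
\vartheta&=\max\{\hat\theta,a\},\qquad u=u_{FB}(\hat\rho)+u_{FF}(t).
\label{eq:input}
\end{align}
Here $K>0$, $p\in(0,1]$, and $a\geq0$. The regressor $\phi$ and the feedback $u_{FB}$ are Lipschitz functions of $\hat\rho$, and $u_{FF}$ is deterministic, bounded, and continuous. The loop starts at a time $t_0\geq0$ from deterministic data in $\mathcal{S}(\mathbb{C}^N)^2\times\mathbb{R}$.

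The coefficients are locally Lipschitz, \eqref{eq:plant} and \eqref{eq:filter} preserve $\mathcal{S}(\mathbb{C}^N)$ as in \cite{MvH,LAM21}, and \eqref{eq:tuning} has linear growth. Hence the loop has a unique global solution, which is strong Markov in time and state.

\subsection{Previous Work}

For a constant gain $\vartheta$, Liang {\it et al.} \cite{LAM21} prove almost sure stabilization when $\vartheta/\theta$ lies in an explicit interval around $1$, of length $O(1/N)$. Two of the conditions that they use for the feedback are the following.
\begin{itemize}
\item[(A1)] $|u_{FB}(\hat\rho)|\leq C(1-\hat\pi_{\bar n})^\beta$ for some $\beta>1/2$.
\item[(A2)] $u_{FB}$ vanishes on a neighborhood of $\rho_{\bar n}$ (a dead zone), and $u_{FB}(\rho_n)\neq0$ for $n\neq\bar n$.
\end{itemize}
Note that (A2) implies (A1).

The algorithm of Enami and Ohki is the case $\phi=\hat x$, $a=0$, which we call the {\it original loop}. (They reset negative estimates instead of truncating the gain. This difference plays no role below.) Their main result \cite[Theorem 6]{EO} takes $\bar n\neq J$, $p\in(1/2,1]$, a decreasing input $0\leq u_{FF}\leq f^2$, and a feedback that is quadratically small near the target. The loop starts late, with $\hat\theta(t_0)$ close to $\theta$. The result asserts that $(\rho,\hat\rho,\hat\theta)\to(\rho_{\bar n},\rho_{\bar n},\theta)$ a.s. under two further hypotheses:
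\begin{itemize}
\item[(T1)] the first two moments of the distances of $\rho(t)$ and $\hat\rho(t)$ from $\rho_{\bar n}$ are small for all $t\geq t_0$;
\item[(T2)] a certain polynomial in $(\rho(t),\hat\rho(t),\hat\theta(t))$ is a.s. nonnegative for almost all $t\geq t_0$, and vanishes only when both states are eigenstates.
\end{itemize}

\subsection{Problem Statement}

Hypotheses (T1) and (T2) concern the unknown solution. Our first problem is to replace them by conditions on the initial data and the design parameters. Our second problem is to obtain convergence from all initial data when $\theta$ ranges over an unbounded set.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proposed Methods and Theoretical Results}
\label{sec:results}

\subsection{Proposed Adaptive Parameter Tuning Methods}

{\it The clipped loop.} For $\bar n=0$, we use \eqref{eq:filter}--\eqref{eq:input} with a feedback satisfying (A2) and with
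\begin{align}
\phi=\max\{\hat x,J-\tfrac18\},\qquad a>0,\qquad u_{FF}(t)=g(t):=(Kt+1)^{-q},\quad q>0.
\label{eq:clipped}
\end{align}
Where $\hat x\geq J-1/8$ and $\hat\theta\geq a$, these are the equations of the original loop. The target $\bar n=2J$ reduces to $\bar n=0$ by conjugating with $e^{\ii\pi J_y}$ and changing the signs of $y$, $\omega$, and $\hat\omega$.

\medskip\noindent
{\it The calibrated loop.} For an arbitrary target, choose windows $[T_j,T_j')$, $j\geq1$, with
\[
T_1\geq t_0,\qquad T_j':=T_j+4j^2<T_{j+1}.
\]
The original loop runs outside the windows. During the $j$th window, $\hat\rho$ and $\hat\theta$ are held, and at most $2j$ rounds are performed. A round applies $u=1$ for time $j$ and then $u=0$ for time $j$. Its {\it reading} $Y$ is the increment of $y$ over the second half, divided by $2j$.

Let $\theta^{(j)}$ be the largest value of $|Y|/J$ in the first $j$ rounds. A later round is {\it accepted} if $|Y-\lambda_{\bar n}\theta^{(j)}|\leq\theta^{(j)}/2$. After the first accepted round, $u=0$ for the rest of the window. At time $T_j'$ the original loop restarts from $\hat\rho=\rho_{\bar n}$ and $\hat\theta=\theta^{(j)}$.

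\subsection{Asymptotic Property of the Estimate}

We separate the noise from the estimate. Let $\nu$ solve
\[
d\nu=-f\phi^2\nu\,dt+\tfrac12f\phi\,dw,\qquad \nu(t_0)=0 .
\]
Then $\bar\theta:=\hat\theta-\nu$ is differentiable, and
\begin{align}
\frac{d\bar\theta}{dt}=f\phi\,(\theta x-\phi\bar\theta).
\label{eq:bar}
\end{align}

\begin{prop}
\label{prop:estimate}
Let $p\in(0,1)$.
\begin{enumerate}
\item Almost surely on the event $\{\liminf_{t\to\infty}\phi^2>0\}$,
\[
\limsup_{t\to\infty}\frac{|\nu(t)|}{\sqrt{f(t)\ln t}}=\frac{\sqrt{1-p}}2 .
\]
\item In the clipped loop, $|\bar\theta|\leq C$ and $\limsup_{t\to\infty}|\hat\theta(t)|\leq\theta J/(J-1/8)$ a.s.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\Phi(t):=\int_{t_0}^tf\phi^2ds$. Then $m:=e^\Phi\nu$ is a continuous local martingale with quadratic variation
\[
\langle m\rangle_t=\frac14\int_{t_0}^tf^2\phi^2e^{2\Phi}ds .
\]
On the stated event, $\Phi(t)$ is of exact order $t^{1-p}$. Since $\dot f/f^2\to0$, l'H\^opital's rule gives $\langle m\rangle_t\sim fe^{2\Phi}/8$, and so $\ln\ln\langle m\rangle_t\sim(1-p)\ln t$. The first claim is now the law of the iterated logarithm for continuous local martingales \cite{RY}.

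In the clipped loop, \eqref{eq:bar} shows that $\bar\theta(t)$ is a weighted average of $\hat\theta(t_0)$ and the past values of $\theta x/\phi$. The weight of $\hat\theta(t_0)$ is $e^{-\Phi(t)}\to0$, and $|x/\phi|\leq J/(J-1/8)$. As $\nu\to0$, the second claim follows.
\end{proof}

\subsection{Local Convergence Property}

For $\bar n\neq J$, put $\theta_n:=\theta\lambda_n/\lambda_{\bar n}$ and $Z_n:=(\rho_n,\rho_{\bar n},\theta_n)$. The desired limit of $Z:=(\rho,\hat\rho,\hat\theta)$ is $Z_{\bar n}$. The values $\theta_n$ already occur in \cite[Proposition 4]{EO}, where both states are eigenstates and $u=0$.

\begin{thm}
\label{thm:local}
Consider the original loop with $\bar n\neq J$, $p\in(0,1]$, and {\rm(A1)}. Suppose that $u_{FF}\in L^{2\gamma}(0,\infty)$ for some $\gamma\in(1/2,1)$. Fix an integer $k\geq3$ with $(k+1)p>1$, so that $h:=|u_{FF}|^{2\gamma}+f^{k+1}$ is integrable. The following hold for each $n$ with $\theta_n>0$, and in particular for $n=\bar n$.
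\begin{enumerate}
\item There is a constant $C$, independent of $K$, $t_0$, $u_{FF}$, and the initial data, such that
\[
\Prob\big(Z(t)\not\to Z_n\big)\leq C\Big\{(1-\pi_n(t_0))^\gamma+(1-\hat\pi_{\bar n}(t_0))^\gamma+|\hat\theta(t_0)-\theta_n|^{2k}+\int_{t_0}^\infty h\,dt\Big\}.
\]
\item There is a neighborhood of $Z_n$ such that almost every trajectory that eventually stays in it converges to $Z_n$.
\item If $p<1$, then almost surely on the event $\{Z(t)\to Z_n\}$,
\[
\limsup_{t\to\infty}\frac{|\hat\theta(t)-\theta_n|}{\sqrt{f(t)\ln t}}=\frac{\sqrt{1-p}}2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

\begin{rem}
Neither (T1) nor (T2) is assumed. Part 1 bounds the failure probability by the data alone, and part 2 is the almost sure statement for trajectories that remain close. For $u_{FF}=f^2$, the theorem covers all $p\in(1/4,1]$.

If $J\geq2$, there is an index $n\neq\bar n$ with $\theta_n>0$. When started late and near $Z_n$, the original loop then converges to a wrong level and a wrong estimate with probability close to one. Under the assumptions of Theorem \ref{thm:local}, it is therefore not globally convergent.
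\end{rem}

\subsection{Global Convergence Property}

The following is our main result.

\begin{thm}
\label{thm:global}
Consider the clipped loop, with $\bar n=0$, a feedback satisfying {\rm(A2)}, $K>0$, and $0<p\leq q\leq1/2$. For every plant with $\theta\geq a$, every starting time, and all initial data, the following hold.
\begin{enumerate}
\item $\hat\theta(t)\to\theta$ a.s. More precisely,
\[
\limsup_{t\to\infty}\frac{|\hat\theta(t)-\theta|}{\sqrt{f(t)\ln t}}=\frac{\sqrt{1-p}}2\quad\mbox{a.s.}
\]
\item $\E\big[\|\rho(t)-\rho_0\|_{\Tr}+\|\hat\rho(t)-\rho_0\|_{\Tr}\big]\to0$, where $\|\cdot\|_{\Tr}$ is the trace norm.
\item For every $\varepsilon>0$, $\int_{t_0}^T(2-\pi_0-\hat\pi_0)\,dt=O(T^{1-2q+\varepsilon})$ a.s. as $T\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:global}.
\end{proof}

The mechanism is as follows. Clipping eventually prevents a large overestimate, which keeps the target locally stable. Since $g\notin L^2$, the plant cannot settle at a lower level, so it eventually makes a long visit to the target. That visit calibrates $\hat\theta$. From then on, the filter detects a departure within a time of order $\ln t$, much shorter than the learning time $1/f(t)$. The estimate thus acts like the aspiration level in satisficing rules \cite{KMRV}.

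The next corollary shows that, for this family of loops, neither the restriction $q\leq1/2$ nor the exclusion of pathwise state convergence comes from the proof.

\begin{cor}
\label{cor:threshold}
Consider the clipped loop with $J\geq2$, $p\in(0,1]$, and $q\geq p$. Then $\hat\theta(t)\to\theta$ a.s. for all plants with $\theta\geq a$, all starting times, and all initial data if and only if $q\leq1/2$. When $q\leq1/2$, the event $\{(\rho(t),\hat\rho(t))\to(\rho_0,\rho_0)\}$ has probability zero.
\end{cor}

\begin{proof}
Sufficiency is Theorem \ref{thm:global}. Let $q>1/2$ and $\theta>aJ/(J-1)$. Then $\theta_1>a$, so the clipped and original loops coincide near $Z_1$. The proof of Theorem \ref{thm:local} uses only an arbitrarily small neighborhood of $Z_1$, and $g\in L^{2\gamma}$ for $\gamma$ close to $1$. Hence $\hat\theta\to\theta_1\neq\theta$ with positive probability after a late start near $Z_1$.

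On the event in the last claim, eventually $u=g$ and $\pi_1\leq1/(2N)$. This has probability zero by Lemma \ref{lem:jump}.
\end{proof}

The calibrated loop covers the remaining targets and needs no bound on $\theta$.

\begin{thm}
\label{thm:windows}
Consider the calibrated loop with any $\bar n\in\{0,\dots,2J\}$, $p\in(0,1]$, {\rm(A1)}, and $u_{FF}\in L^{2\gamma}(0,\infty)$ for some $\gamma\in(1/2,1)$. For every plant and all initial data, almost surely
\[
\lim_{t\to\infty}\hat\theta(t)=\theta,\qquad
\lim_{t\to\infty,\ t\notin\bigcup_j[T_j,T_j')}(\rho(t),\hat\rho(t))=(\rho_{\bar n},\rho_{\bar n}).
\]
If $\bar n\neq J$ and only the first $j$ windows are used, then $Z(t)\to Z_{\bar n}$ with a probability that, for each plant, tends to one as $j\to\infty$.
\end{thm}

\begin{proof}
See Appendix \ref{app:windows}.
\end{proof}

The times $T_j$ may grow arbitrarily fast. The total window length in $[0,t]$ can therefore be made to grow more slowly than any prescribed function that tends to infinity.

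%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}
\label{sec:example}

We apply the theorems to the setting simulated in \cite{EO}; no new simulations are reported. There $N=5$, $\bar n=0$, $u_{FB}=4(1-\hat\pi_0)^2$, and $u_{FF}=f^2$. The robust interval quoted in \cite{EO} for this case is approximately $0.889<\vartheta/\theta<1.11$.

Theorem \ref{thm:local} covers the exponent $p=0.6$ of the simulations. It also covers $p=0.3$, which was reported to work but lies outside \cite[Theorem 6]{EO}. For both exponents, it shows that the false equilibrium $(\rho_1,\rho_0,\theta/2)$ attracts as well.

Now take $u_{FB}=4\max\{0.9-\hat\pi_0,0\}^2$ and $\phi=\max\{\hat x,15/8\}$, fix any $a>0$, and keep $u_{FF}=f^2$, so that $q=2p$. By Corollary \ref{cor:threshold}, the estimate is globally consistent on $\theta\in[a,\infty)$ exactly when $p\leq1/4$. At $p=1/4$, the accumulated infidelity is almost surely $O(T^\varepsilon)$ for every $\varepsilon>0$.

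%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}
\label{sec:conclusion}

With a rapidly decaying feedforward input and a noncentral target, the tuning law of \cite{EO} converges locally with high probability, both at the desired equilibrium and at false ones. For an extremal target, clipping, a dead zone, and a slowly decaying input give an almost surely consistent estimate and convergence of the states in mean, for every $\theta$ above a known positive bound. Sparse calibration handles all targets and all $\theta$.

We do not know whether Theorem \ref{thm:global} remains true without the dead zone. A global theorem for interior targets that avoids calibration windows is also open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{Proof of Theorem \ref{thm:local}}
\label{app:local}

We use fractional powers of populations as Lyapunov functions, as do \cite{LAM19,LAM21,CSR}. Three elementary facts are needed in all the appendices.

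First, put $D:=\theta x-\vartheta\hat x$, so that $dy-2\vartheta\hat x\,dt=dw+2D\,dt$. For a real diagonal matrix $A$,
\begin{align}
d\,\Tr[A\hat\rho]=u\,\Tr\big[\ii[A,J_y]_-\hat\rho\big]dt+2\vartheta\sum_lA_{ll}\hat\pi_l(\lambda_l-\hat x)\,(dw+2D\,dt).
\label{eq:diag}
\end{align}
The plant satisfies the same formula with $(\vartheta,D)$ replaced by $(\theta,0)$. The matrix $[A,J_y]_-$ has zero diagonal. Every off-diagonal entry of $\hat\rho$ has modulus at most $\sqrt{1-\hat\pi_n}$, for any $n$. Thus the first coefficient in \eqref{eq:diag} is $O(|u|\sqrt{1-\hat\pi_n})$.

Second, let $v\geq0$ be a bounded It\^o process with drift $O(\sqrt v)$ and diffusion coefficient $O(v)$. For $\gamma\in(1/2,1)$, It\^o's formula holds for $v^\gamma$, with all coefficients read as zero where $v=0$. To see this, apply the formula to $(v+\iota)^\gamma$ and let $\iota\downarrow0$. The coefficients converge boundedly.

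Third, let $G\geq0$ be an It\^o process and $\sigma\leq\zeta$ stopping times, with $\sigma$ finite. Suppose that $\Lg G\leq Ch$ on $[\sigma,\zeta)$ whenever $G\leq\epsilon_0$, where $h\geq0$ is deterministic. For $\epsilon\leq\epsilon_0$ and an $\F_\sigma$-measurable $t\in[\sigma,\infty]$, optional stopping gives
\begin{align}
\Prob\big(G\geq\epsilon\mbox{ at some time in }[\sigma,t\wedge\zeta]\ \big|\ \F_\sigma\big)\leq\frac1\epsilon\Big(G(\sigma)+C\int_\sigma^th\,ds\Big).
\label{eq:max}
\end{align}

For use in Appendix \ref{app:windows}, the next lemma also allows $n=\bar n=J$, with $\theta_J:=\theta$. In every case $\theta\lambda_n=\theta_n\lambda_{\bar n}$. Define
\begin{gather*}
v:=1-\pi_n,\quad v':=Nv+x-\lambda_n,\qquad
\hat v:=1-\hat\pi_{\bar n},\quad \hat v':=N\hat v+\hat x-\lambda_{\bar n},\\
z:=v+\hat v,\qquad \tilde\theta:=\hat\theta-\theta_n,\qquad
V:=v^\gamma+(v')^\gamma+\hat v^\gamma+(\hat v')^\gamma,\qquad G:=V+\tilde\theta^{2k}.
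\end{gather*}
Since $v'=\sum_{l\neq n}(N+\lambda_l-\lambda_n)\pi_l$, we have $v\leq v'\leq2Nv$, and likewise for $\hat v'$. Hence $cz^\gamma\leq V\leq Cz^\gamma$.

\begin{lem}
\label{lem:local}
There is $\epsilon_0\in(0,1)$ such that, in the original loop,
\[
\Lg G\leq-cz^\gamma-f\hat x^2\tilde\theta^{2k}+Ch\qquad\mbox{whenever }G\leq\epsilon_0 .
\]
The constants do not depend on $K$, $t_0$, $u_{FF}$, or the initial data.
\end{lem}

\begin{proof}
By \eqref{eq:diag}, the processes $v$ and $v'$ have drifts $O(|u|\sqrt v)$ and diffusion coefficients $2\theta b$ and $2\theta b'$, where $b,b'=O(v)$. Moreover,
\[
b'-Nb=\Tr[J_z^2\rho]-x^2=\sum_{l<l'}\pi_l\pi_{l'}(\lambda_l-\lambda_{l'})^2\geq v(1-v).
\]
Thus $b^2+(b')^2\geq cv^2$ for $v\leq1/2$. The second-order It\^o term of $v^\gamma+(v')^\gamma$ is then
\[
-2\gamma(1-\gamma)\theta^2\big(v^{\gamma-2}b^2+(v')^{\gamma-2}(b')^2\big)\leq-cv^\gamma .
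\]
For small $\epsilon_0$, the gain $\vartheta=\hat\theta$ is close to $\theta_n>0$. The same computation then applies to the filter, with an additional drift $O(|D|\hat v^\gamma)$. With (A1), we obtain
\[
\Lg V\leq-cz^\gamma+C\big(|D|+z^{\beta-1/2}\big)z^\gamma+C|u_{FF}|z^{\gamma-1/2}.
\]
We have $D=-\tilde\theta\hat x+O(z)$, so the middle term is absorbed by the first when $\epsilon_0$ is small. Young's inequality with exponents $2\gamma$ and $2\gamma/(2\gamma-1)$ now gives
\[
\Lg V\leq-cz^\gamma+C|u_{FF}|^{2\gamma}.
\]
Next, $d\tilde\theta=f\hat xD\,dt+\frac12f\hat x\,dw$ and $f\leq1$. Using $Cf\tilde\theta^{2k-2}\leq\tilde\theta^{2k}+C'f^k$, we get
\[
\Lg\tilde\theta^{2k}\leq f\hat x^2\big(-2k\tilde\theta^{2k}+Cf\tilde\theta^{2k-2}\big)+Cz
\leq-f\hat x^2\tilde\theta^{2k}+Cf^{k+1}+Cz .
\]
Since $\gamma<1$, the term $Cz$ is absorbed after one more reduction of $\epsilon_0$.
\end{proof}

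Let $\bar n\neq J$, and reduce $\epsilon_0$ so that $\hat x^2\geq1/2$ on $\{G\leq\epsilon_0\}$. For $T\geq t_0$, let $\tau$ be the first time $t\geq T$ with $G(t)\geq\epsilon_0$. By Lemma \ref{lem:local}, the process
\[
G(t\wedge\tau)+\int_T^{t\wedge\tau}\big(cz^\gamma+f\hat x^2\tilde\theta^{2k}\big)ds+C\int_{t\wedge\tau}^\infty h\,ds
\]
is a nonnegative supermartingale, so it converges a.s. On $\{\tau=\infty\}$, it follows that $G$ converges, $\int^\infty z^\gamma dt<\infty$, and $\int^\infty fG\,dt<\infty$. Since $f$ is not integrable, $G\to0$. Letting $T$ run through the integers proves part 2. Taking $T=t_0$ and applying \eqref{eq:max} with $\epsilon=\epsilon_0$ proves part 1.

On the event of convergence, $\tau=\infty$ for some integer $T$, so $\int^\infty z\,dt<\infty$. By \eqref{eq:bar}, the bias $\Delta:=\bar\theta-\theta_n$ satisfies $\dot\Delta=-f\hat x^2\Delta+O(fz)$. In particular, it is bounded. For $p<1$ and large $t$, integration over $[t/2,t]$ gives
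\[
|\Delta(t)|\leq e^{-ct^{1-p}}|\Delta(t/2)|+Cf(t/2)\int_{t/2}^tz\,ds=O(f(t)).
\]
Part 3 now follows from Proposition \ref{prop:estimate}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:global}}
\label{app:global}

The division into local stability, reachability, and escape from a wrong estimate follows \cite{MvH,LAM21,LD}. Two further points must be handled here. The gain moves, and it may initially make a wrong level stable. The escape estimate must also hold when the filter is arbitrarily close to the target.

Throughout this appendix we consider the clipped loop. Put $v:=1-\pi_0$, $\hat v:=1-\hat\pi_0$, and, for $\gamma\in(1/2,1)$ and $\delta>0$,
\[
W:=v^\gamma+\hat v^\gamma\in[v+\hat v,\,2],\qquad
\B_\delta:=\{(\rho,\hat\rho):\pi_0<\delta,\ \hat v<\delta\}.
\]
In $\B_\delta$ the filter wrongly reports success. We always take $\delta\leq1/(2N)$, and so small that $u_{FB}=0$ on $\B_\delta$. For a compact interval $\I\ni\theta$, let
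\[
\zeta_s:=\inf\{t\geq s:\hat\theta(t)\notin\I\}.
\]
Since $a\leq\theta$, the condition $\hat\theta\in\I$ implies $\vartheta\in\I\cap[a,\infty)$.

\begin{lem}[Stability of the target]
\label{lem:stable}
Suppose that $2J(1-\theta/\max\I)<1-\gamma$. There is $\epsilon_0>0$ such that
\[
\Lg W\leq-cW+Cg^{2\gamma}\qquad\mbox{whenever }W\leq\epsilon_0\mbox{ and }\hat\theta\in\I .
\]
\end{lem}

\begin{proof}
For small $\epsilon_0$ we have $u=g$. Where $\hat v>0$, put $\kappa:=(J-\hat x)(1-\hat v)/\hat v\in[1-\hat v,2J]$. By \eqref{eq:diag},
\[
d\hat v=O(g\sqrt{\hat v})\,dt-2\vartheta\kappa\hat v\,(dw+2D\,dt),
\]
and hence
\[
\Lg\hat v^\gamma\leq2\gamma\vartheta^2\kappa\,\hat v^\gamma\big\{-2D/\vartheta-(1-\gamma)\kappa\big\}+Cg\hat v^{\gamma-1/2}.
\]
Here $-2D/\vartheta=2J(1-\theta/\vartheta)+O(v+\hat v)$. By the hypothesis, the expression in braces is at most $-c$ when $\epsilon_0$ is small. The same bound holds for $v^\gamma$, with $(\vartheta,D)$ replaced by $(\theta,0)$. Young's inequality completes the proof.
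\end{proof}

\begin{lem}[Reachability]
\label{lem:reach}
Given $\I$, $\delta$, and $\epsilon>0$, there are $T,\ell,c>0$ with the following property. If the loop starts at a time $s\geq T$ with $(\rho,\hat\rho)\notin\B_\delta$ and $\hat\theta\in\I$, then it visits $\{W<\epsilon\}$ by time $s+\ell$ with probability at least $c$.
\end{lem}

\begin{proof}
Consider first the autonomous system obtained by setting $f=g=0$. Its gain is a constant $\vartheta\geq a$. Let $\mathcal{R}$ be the set of starting points $Z$ from which this system visits $\{W<\epsilon\}$ with positive probability. The set $\mathcal{R}$ is open, by continuous dependence on the data. By the Markov property, it contains every point from which $\mathcal{R}$ is visited with positive probability.

The flow of the diffusion vector field is
\[
\Psi_r(Z)=\left(\frac{e^{r\theta J_z}\rho\,e^{r\theta J_z}}{\Tr[e^{2r\theta J_z}\rho]},\
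\frac{e^{r\vartheta J_z}\hat\rho\,e^{r\vartheta J_z}}{\Tr[e^{2r\vartheta J_z}\hat\rho]},\ \hat\theta\right),\qquad r\in\mathbb{R}.
\]
Adding the drift $r/\tau$ to $w$ on $[0,\tau]$ gives an equivalent law. Under that law, $Z(\tau)\to\Psi_r(Z(0))$ in probability as $\tau\downarrow0$, as one sees by rescaling time and using Gronwall's inequality. Hence $\Psi_r(Z)\in\mathcal{R}$ implies $Z\in\mathcal{R}$. We show that $Z\in\mathcal{R}$ in each of three cases.

(i) Suppose that $\pi_0\hat\pi_0>0$. Then $\Psi_r(Z)\to(\rho_0,\rho_0,\hat\theta)$ as $r\to\infty$, so $Z\in\mathcal{R}$.

(ii) Suppose that $u_{FB}(\hat\rho)\neq0$. Then $u\neq0$ on a random initial time interval. Assume that $\pi_0,\dots,\pi_n$ vanish on a subinterval, where $n<2J$. By positivity, the corresponding rows and columns of $\rho$ vanish there. The $(n,n+1)$ entry of \eqref{eq:plant} becomes $0=uc_{n+1}\pi_{n+1}\,dt$, so $\pi_{n+1}$ vanishes too. By induction and $\Tr[\rho]=1$, the function $\pi_0$ cannot vanish on any subinterval. The same holds for $\hat\pi_0$. The time sets $\{\pi_0>0\}$ and $\{\hat\pi_0>0\}$ are thus open and dense in the initial interval, so they intersect. The system therefore reaches case (i) a.s.

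(iii) Suppose that $\hat\rho\neq\rho_0$. As $r\to-\infty$, the second component of $\Psi_r(Z)$ tends to $\rho_n$ with $n=\max\{l:\hat\pi_l>0\}\geq1$. By (A2), $\Psi_r(Z)$ is in case (ii) for some $r$.

A point with $(\rho,\hat\rho)\notin\B_\delta$ is in case (i) or (iii), so it belongs to $\mathcal{R}$.

Suppose now that the lemma fails. Then there are starting times $s_j\to\infty$ and admissible starting points $Z^j$ for which the probability of a visit by time $s_j+j$ tends to zero. The admissible points form a compact set, so we may assume $Z^j\to Z\in\mathcal{R}$. Since $f,g\to0$, the time-shifted solutions converge in law, on every bounded time interval, to the autonomous solution from $Z$. Visiting $\{W<\epsilon\}$ within a fixed time is an open condition on paths. The portmanteau theorem then contradicts $Z\in\mathcal{R}$.
\end{proof}

The next lemma is the only place where $g\notin L^2$ is used. Its proof is a perturbed test function argument \cite{Kushner}, and it involves only the plant.

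\begin{lem}[No level is avoided forever]
\label{lem:jump}
Let $q\leq1/2$ and $0\leq n\leq2J$. Almost surely, there is no $T$ such that $u(t)=g(t)$ and $\pi_n(t)\leq1/(2N)$ for all $t\geq T$.
\end{lem}

\begin{proof}
On Hermitian matrices with $\langle X,X'\rangle:=\Tr[XX']$, define
\[
\mathcal{A}_0X:=-\ii\omega[J_z,X]_--\frac M2[J_z,[J_z,X]_-]_-,\qquad \mathcal{A}_1X:=-\ii[J_y,X]_- .
\]
Then $\Lg\Tr[X\rho]=\Tr[(\mathcal{A}_0X+u\mathcal{A}_1X)\rho]$. The map $\mathcal{A}_0$ annihilates diagonal matrices. It preserves the space of matrices with zero diagonal, where $\langle X,\mathcal{A}_0X\rangle<0$ for $X\neq0$, so it is invertible on that space. The map $\mathcal{A}_1$ is skew-symmetric and sends diagonal matrices into that space.

For a traceless diagonal $X_0$, put $X_1:=-\mathcal{A}_0^{-1}\mathcal{A}_1X_0$, and let $QX_0$ be the diagonal part of $\mathcal{A}_1X_1$. This matrix is traceless, and
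\[
\langle X_0,QX_0\rangle=-\langle\mathcal{A}_1X_0,X_1\rangle=\langle\mathcal{A}_0X_1,X_1\rangle .
\]
The right-hand side vanishes only if $[J_y,X_0]_-=0$. As all $c_l$ are nonzero, this forces $X_0=0$. Thus $Q$ is invertible on traceless diagonal matrices.

Choose $X_0$ with $QX_0=I/N-\rho_n$, and then $X_2$ with $\mathcal{A}_0X_2=QX_0-\mathcal{A}_1X_1$. The process $F:=\Tr[(X_0+gX_1+g^2X_2)\rho]$ is bounded. When $u=g$, it satisfies
\[
\Lg F=g^2(1/N-\pi_n)+O(g^3+|\dot g|).
\]
Take a large integer $T$, and let $\tau$ be the infimum of the times after $T$ at which one of the two conditions fails. On $[T,\tau)$ we have $\Lg F\geq g^2/(4N)-C|\dot g|$. Hence $\E\int_T^\tau g^2dt<\infty$. Since $g\notin L^2$, we conclude that $\tau<\infty$ a.s.
\end{proof}

Put $\Delta:=\bar\theta-\theta$. By \eqref{eq:bar}, $\dot\Delta=-f\phi^2\Delta+f\theta\phi(x-\phi)$. We have $\phi^2\geq1/2$ and $|x-\phi|\leq2J(v+\hat v)$. Therefore, for $s\leq t$,
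\begin{align}
|\Delta(t)|\leq\exp\Big(-\frac12\int_s^tf\,dr\Big)|\Delta(s)|+Cf(s)\int_s^tW\,dr .
\label{eq:bias}
\end{align}

\begin{lem}[Recurrent calibration]
\label{lem:recur}
Almost surely, $\liminf_{s\to\infty,\,s\in\mathbb{N}}|\Delta(s)|=0$.
\end{lem}

\begin{proof}
Take $\gamma=2/3$ and $\I=[-b,b]$ with $b:=\theta J/(J-1/7)$. Lemma \ref{lem:stable} applies because $2J(1-\theta/b)=2/7<1/3$. By Proposition \ref{prop:estimate}, almost surely $\zeta_s=\infty$ for all large $s$.

Fix $L\geq1$ and $\epsilon\in(0,\epsilon_0]$. Let $E_j$ be the event that, for some $s\geq j$,
\[
W<\epsilon\quad\mbox{throughout }[s,\ (s+L/f(s))\wedge\zeta_s].
\]
By Lemma \ref{lem:jump} with $n=0$, the first time after $j$ at which $(\rho,\hat\rho)\notin\B_\delta$ and $\hat\theta\in\I$ is a.s. finite. Let $j$ be large. By Lemma \ref{lem:reach}, with conditional probability at least $c$ the loop then reaches $\{W\leq\epsilon/4\}$, at a stopping time $\sigma$. By \eqref{eq:max}, the conditional probability that the displayed condition fails for $s=\sigma$ is at most
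\[
\frac14+\frac{CL\,g(\sigma)^{4/3}}{\epsilon f(\sigma)} .
\]
This is at most $1/2$ for large $j$, since $g\leq f$.

Thus $\Prob(E_j\mid\F_r)\geq c/2$ for each $r$ and all large $j$, with $c$ independent of $r$ and $j$. The events $E_j$ decrease, so $\Prob(\bigcap_jE_j\mid\F_r)\geq c/2$ for all $r$. L\'evy's zero--one law gives $\Prob(\bigcap_jE_j)=1$.

Almost surely, then, $W<\epsilon$ on $[s,s+L/f(s)]$ for arbitrarily large $s$. Since $p<1$, the integral of $f$ over such an interval is eventually at least $L/2$. By \eqref{eq:bias} and the boundedness of $\Delta$,
\[
\liminf_{t\to\infty}|\Delta(t)|\leq Ce^{-L/4}+CL\epsilon\quad\mbox{a.s.},
\]
where $C$ does not depend on $L$ or $\epsilon$. Let $\epsilon\to0$ and then $L\to\infty$. As $\dot\Delta\to0$, the lower limit is also zero along the integers.
\end{proof}

It remains to show that a late calibration is never lost. From now on, fix any $\gamma\in(1/2,1)$ and take $\I=[\theta-d,\theta+d]$, with $d>0$ so small that Lemma \ref{lem:stable} applies.

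\begin{lem}[Escape in logarithmic time]
\label{lem:escape}
Let $d$ and $\delta$ be sufficiently small. Let $t\geq2$ be deterministic and $\sigma\leq t$ a stopping time. Let $\tau$ be the first time from $\sigma$ on at which $(\rho,\hat\rho)\notin\B_\delta$. Then
\[
\E[(\tau\wedge t\wedge\zeta_\sigma)-\sigma\mid\F_\sigma]\leq C\ln t .
\]
\end{lem}

\begin{proof}
We work on $[\sigma,\tau\wedge t\wedge\zeta_\sigma)$, where $u=g$. Put
\[
R:=\hat\pi_1/g^2,\qquad X:=-\mathrm{Re}\,\hat\rho_{01}/g,\qquad \chi:=2\vartheta(J-1-\hat x).
\]
Then $|X|\leq|\hat\rho_{01}|/g\leq\sqrt R$. The $(1,1)$ entry of $\ii[J_y,\hat\rho]_-$ is $O(\sqrt{\hat\pi_1})$, and its $(0,1)$ entry is $c_1(\hat\pi_1-\hat\pi_0)+c_2\hat\rho_{02}$. Since $\dot g/g$ is bounded, \eqref{eq:filter} gives
\begin{align*}
dR&=\big(\mu R+O(\sqrt R)\big)dt+\chi R\,dw,\qquad \mu:=2\chi D-2\dot g/g,\\
dX&=\big(c_1+O(\sqrt\delta)+O(\sqrt R)\big)dt+O(\sqrt R)\,dw .
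\end{align*}
The coefficients $\mu$ and $\chi$ are bounded. In $\B_\delta$ we have $x\leq J-1+\delta$ and $\hat x=J+O(\delta)$. Hence
\[
\chi=-2\theta+O(d+\delta),\qquad D\leq-\theta+O(d+\delta).
\]
As $\dot g\leq0$, for small $d$ and $\delta$ we obtain $\chi^2\geq\theta^2$ and $\mu-\chi^2/2\geq\theta^2$.

Let $U(R):=\int_0^Rr^{-1}e^{-L/\sqrt r}dr$. This function is $C^2$ on $[0,\infty)$. If $L$ is large enough, then
\[
\Lg U(R)\geq e^{-L/\sqrt R}\Big\{\mu-\frac{\chi^2}2+\frac{L\chi^2/4-C}{\sqrt R}\Big\}\geq\theta^2e^{-L/\sqrt R},
\]
where the expressions are read as zero at $R=0$.

To treat small $R$, let $S:=X/(1+R)$, so that $|S|\leq1$. It\^o's formula gives
\[
\Lg S=\frac{\Lg X}{1+R}-\frac{X\,\Lg R+O(R^{3/2})}{(1+R)^2}+\frac{X\chi^2R^2}{(1+R)^3}.
\]
This is bounded. For small $\delta$, it is at least $c_1/2$ on $\{R\leq R_0\}$, for some $R_0>0$. Consequently, for a small constant $\alpha>0$,
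\[
\Lg\big(U(R)+\alpha S\big)\geq c>0\quad\mbox{for all values of }R .
\]
Up to time $t$ we have $R\leq g(t)^{-2}$, so $|U(R)+\alpha S|\leq C\ln t$. Optional stopping completes the proof.
\end{proof}

We now fix such $d$ and $\delta$.

\begin{lem}[Occupation estimate]
\label{lem:occupation}
Almost surely, for all sufficiently large integers $s$ and all integers $t>s$,
\begin{align}
\int_s^{t\wedge\zeta_s}W\,dr\leq C\Big(1+\int_s^tg^{2\gamma}dr\Big)\ln^2t .
\label{eq:occupation}
\end{align}
\end{lem}

\begin{proof}
Let $s<t$ be real and deterministic, with $s$ large. Divide $[s,t\wedge\zeta_s]$ into alternating {\it searches} and {\it rests}, beginning with a search. A search ends when $W\leq\epsilon_0/2$, and a rest ends when $W=\epsilon_0$. The last phase is cut off at $t\wedge\zeta_s$.

Split each search into attempts. An attempt waits until $(\rho,\hat\rho)\notin\B_\delta$, and then waits for the time $\ell$ given by Lemma \ref{lem:reach} with $\epsilon=\epsilon_0/2$. By Lemma \ref{lem:escape}, its conditional mean length is at most $C\ln t$. By Lemma \ref{lem:reach}, it is the last attempt of the search with conditional probability at least $c$. Hence each search has conditional mean length at most $C\ln t$.

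Let $n_*$ be the number of completed rests. Each completed rest increases $W$ by at least $\epsilon_0/2$. An unfinished rest decreases $W$ by at most $\epsilon_0/2$. Integrating Lemma \ref{lem:stable} over all rests gives
\[
\frac{\epsilon_0}2\E[n_*\mid\F_s]+c\,\E\Big[\int_{\rm rests}W\,dr\ \Big|\ \F_s\Big]\leq\frac{\epsilon_0}2+C\int_s^tg^{2\gamma}dr .
\]
There are at most $n_*+1$ searches, and $W\leq2$. Therefore $A_{s,t}:=\int_s^{t\wedge\zeta_s}W\,dr$ satisfies
\[
\E[A_{s,t}\mid\F_s]\leq m_{s,t}:=C\Big(1+\int_s^tg^{2\gamma}dr\Big)\ln t .
\]

We pass to a pathwise bound by Khasminskii's moment argument. For $r\in[s,t]$, we have $m_{r,t}\leq m_{s,t}$, and $\zeta_r=\zeta_s$ on $\{r<\zeta_s\}$. Write $A_{s,t}^j$ as $j!$ times an integral over $j$ ordered times. Conditioning successively, starting from the last time, gives $\E[A_{s,t}^j]\leq j!\,m_{s,t}^j$. Hence $\E\exp(A_{s,t}/(2m_{s,t}))\leq2$, and
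\[
\Prob(A_{s,t}>6m_{s,t}\ln t)\leq2t^{-3}.
\]
These bounds are summable over integer pairs $s<t$, so the Borel--Cantelli lemma applies.
\end{proof}

{\it Proof of part 1.} Fix a trajectory on which Proposition \ref{prop:estimate} and Lemmas \ref{lem:recur} and \ref{lem:occupation} hold. For a large integer $s$, put $s_0:=s$ and $s_{j+1}:=s_j+\lceil1/f(s_j)\rceil$. Then $s_{j+1}\leq2s_j$ and $s_{j+1}/s_j\to1$. Moreover,
\[
\int_{s_j}^{s_{j+1}}f\,dr\geq\frac12,\qquad \int_{s_j}^{s_{j+1}}g^{2\gamma}dr\leq2,
\]
where the second bound uses $g^{2\gamma}\leq f$. Put $\xi_j:=Cf(s_j)\ln^2s_j$, with $C$ large. If $s_j<\zeta_s$, then \eqref{eq:bias} and \eqref{eq:occupation} give
\begin{align*}
|\Delta(t)|&\leq|\Delta(s_j)|+\xi_j&&\mbox{for }s_j\leq t\leq s_{j+1}\wedge\zeta_s,\\
|\Delta(s_{j+1})|&\leq e^{-1/4}|\Delta(s_j)|+\xi_j&&\mbox{if }s_{j+1}\leq\zeta_s .
\end{align*}
The sequence $\xi_j$ decreases when $s$ is large. Hence $|\Delta(t)|\leq|\Delta(s)|+6\xi_0$ for all finite $t\in[s,\zeta_s]$.

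By Lemma \ref{lem:recur}, we can choose $s$ so that $|\Delta(s)|$, $6\xi_0$, and $\sup_{t\geq s}|\nu(t)|$ are each at most $d/4$. Then $|\hat\theta-\theta|\leq3d/4$ up to $\zeta_s$, and continuity forces $\zeta_s=\infty$. The recursion thus holds for all $j$. Since $\xi_{j+1}/\xi_j\to1$, it yields
\[
\Delta(t)=O(f(t)\ln^2t)=o\big(\sqrt{f(t)\ln t}\big).
\]
As $\hat\theta-\theta=\Delta+\nu$, Proposition \ref{prop:estimate} proves part 1.

\medskip\noindent
{\it Proof of part 3.} Almost surely $\zeta_s=\infty$ for large $s$. Then \eqref{eq:occupation} gives
\[
\int_{t_0}^T(v+\hat v)\,dt=O(T^{1-2q\gamma}\ln^2T).
\]
The claim follows because $\gamma<1$ may be taken arbitrarily close to $1$.

\medskip\noindent
{\it Proof of part 2.} Fix $\epsilon\in(0,\epsilon_0]$. For large $t$, let $s:=\lfloor t-\ln^3t\rfloor$, and let $\sigma$ be the first time from $s$ on at which $W\leq\epsilon^2$. By part 1 and \eqref{eq:occupation}, the average of $W$ over $[s,\lfloor t\rfloor]$ tends to zero a.s. Hence $\Prob(\sigma\leq t<\zeta_s)\to1$. Applying \eqref{eq:max} at $\sigma$ on $\{\sigma\leq t\}$ gives
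\[
\Prob(W(t)\geq\epsilon)\leq o(1)+\frac1\epsilon\Big(\epsilon^2+C\int_s^tg^{2\gamma}dr\Big)=\epsilon+o(1).
\]
Thus $\limsup_{t\to\infty}\E[W(t)]\leq3\epsilon$, and so $\E[v+\hat v]\to0$. The bounds $\|\rho-\rho_0\|_{\Tr}\leq2\sqrt v$ and $\|\hat\rho-\rho_0\|_{\Tr}\leq2\sqrt{\hat v}$ finish the proof. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:windows}}
\label{app:windows}

We use $G$, $v$, and $h$ from Theorem \ref{thm:local} and Appendix \ref{app:local}, with $n=\bar n$. We first recall two known properties of the halves of a round.

When $u=1$, the mean state $\bar\rho$ tends to $I/N$, as used in \cite{MvH}. Indeed,
\[
\frac d{dt}\Tr[\bar\rho^2]=-M\big\|[J_z,\bar\rho]_-\big\|^2
\]
in the Hilbert--Schmidt norm. A solution that stays diagonal must commute with $J_y$, so it equals $I/N$, and LaSalle's principle applies. By linearity, the convergence is uniform in the initial state.

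When $u=0$, the measurement is nondemolition \cite{BP}. Condition on the past at the midpoint of a round. Then the output is distributed as a Wiener process with drift $2\theta\lambda_\Lambda$, where the independent index $\Lambda$ has the midpoint populations as its law. The populations at the end of the round are the posterior probabilities of $\Lambda$. This follows from the explicit solution, in which $\pi_l$ is multiplied by $\exp(4j\theta\lambda_lY-2j\theta^2\lambda_l^2)$ and renormalized.

In the $j$th window, $Y-\theta\lambda_\Lambda$ is thus centered Gaussian with variance $1/(4j)$. Let $l(Y)$ be an index $l$ that minimizes $|Y-\theta\lambda_l|$, and let $\pi^+$ denote the populations at the end of the round. For all large $j$, conditionally on the past at the start of the round,
\begin{gather}
\Prob\big(|Y-\theta\lambda_{l(Y)}|>j^{-1/4}\big)\leq2e^{-2\sqrt j},\qquad
\Prob\big(l(Y)=l\big)\geq\frac1{2N}\quad\mbox{for each }l,
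\label{eq:round1}\\
\E\big[1-\pi^+_{l(Y)}\big]=\Prob\big(\Lambda\neq l(Y)\big)\leq2e^{-2\sqrt j}.
\label{eq:round2}
\end{gather}

Suppose that every reading in the window is within $j^{-1/4}$ of $\theta\lambda_{l(Y)}$, and that $l(Y)=0$ in one of the first $j$ rounds. Then $|\theta^{(j)}-\theta|\leq j^{-1/4}$. For large $j$, a later round is then accepted exactly when $l(Y)=\bar n$. By \eqref{eq:round1}, outside an event of probability at most
\[
4je^{-2\sqrt j}+2\big(1-1/(2N)\big)^j,
\]
we therefore have $|\theta^{(j)}-\theta|\leq j^{-1/4}$ and an accepted round with $l(Y)=\bar n$.

After an accepted round, $u=0$, so $v$ is a martingale until $T_j'$. Summing \eqref{eq:round2} over the rounds gives $\E[v(T_j')]\leq Cje^{-2\sqrt j}$. Since $\hat\rho(T_j')=\rho_{\bar n}$, Jensen's inequality yields
\[
\E[G(T_j')\wedge1]\leq C\big(je^{-2\sqrt j}\big)^\gamma+j^{-k/2}
\]
for large $j$. This is summable because $k\geq3$.

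For $\epsilon\leq\epsilon_0$, Lemma \ref{lem:local} and \eqref{eq:max} give
\[
\Prob\big(G\geq\epsilon\mbox{ at some time in }[T_j',T_{j+1}]\big)\leq\frac1\epsilon\Big(\E[G(T_j')\wedge1]+C\int_{T_j'}^{T_{j+1}}h\,dt\Big).
\]
The right-hand side is summable in $j$. By the Borel--Cantelli lemma, $\sup_{[T_j',T_{j+1}]}G\to0$ a.s. Since $\hat\theta$ is held during the windows, both limits in the theorem follow.

Finally, let $\bar n\neq J$ and use only the first $j$ windows. Theorem \ref{thm:local}, applied at $T_j'$, bounds the failure probability by
\[
C\Big(\E[G(T_j')\wedge1]+\int_{T_j'}^\infty h\,dt\Big),
\]
which tends to zero as $j\to\infty$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
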